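# Smoothed Cloud-Edge Scheduling: A Logarithmic Prediction Window and Small Headroom Match the Offline Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study how far ahead an online scheduler must see when it assigns flows to $m$ scrubbing locations under capacity constraints and switching costs. On worst-case inputs, no fixed window matches the offline optimum. This changes when each per-flow cost chosen by an oblivious adversary is perturbed by independent uniform or Gaussian noise of size $\sigma$. Suppose that a switch costs at most $D\ge\sigma$, predictions are exact, and each flow has an unlimited fallback location of base cost at most $D$. Suppose also that each of $T$ slots holds at most $n$ flows of volume at most one, where $n\ge\mathrm{poly}(mD/\sigma\varepsilon)\log T$. We give a polynomial-time online algorithm that, with high probability, exceeds no capacity by more than $\varepsilon n$ and pays no more than the offline optimum. Its window has length $\mathrm{poly}(mD/\sigma\varepsilon)+O(m^2(D/\sigma)^2\log nT)$. For uniform noise, $m\ge3$, $D\ge32\sigma$ and large $T$, a window of order $m^2(D/\sigma)^2\log T$ is necessary. For large $n$, so is a window polynomial in $1/\varepsilon$. We then remove the headroom. If the noise is uniform, volumes and capacities are bounded below, and capacities are also perturbed, a polylogarithmic window gives a feasible schedule whose excess cost per flow and slot is polynomially small in $n$, for large $n$. With unperturbed capacities, a window $w\le cn^{1/3}$ can force an excess of $\Omega(\sigma/w^2)$.

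**Index Terms**—DDoS mitigation, online optimization, switching costs, predictive control, smoothed analysis

## 1 Introduction

An enterprise under a DDoS attack must keep deciding where to scrub each suspicious flow. Its edge facility has limited capacity, clouds charge changing prices, and rerouting has a cost. Zhou, Zeng, Jiao, Zhong, and Song [1] formulate this problem and design an algorithm that uses predictions of the next $w$ slots. Predictions help in their experiments, but the competitive ratio they state is the same with and without them. This leaves the basic question open: how much of the future must one see to do as well as hindsight?

However, worst-case analysis has only a negative answer. An adversary can keep two locations tied until the window has passed and then close one of them. If a switch costs $D$, every algorithm loses $\Omega(D/w)$ per slot. The known guarantees that improve exponentially with $w$ rely on strong convexity or ergodicity, and routing decisions have neither property. Yet this bad instance needs a long and precise tie, whereas real costs fluctuate. The experiments of [1] themselves draw every price with a random factor.

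We therefore let an adversary choose the instance and then add a little noise to the costs. Two difficulties arise. Noise much smaller than $D$ cannot force a flow into any location, so ties have to be broken by its cumulative effect. Moreover, capacities couple the flows into a system with $m^n$ states, so even a bound polynomial in the number of states is useless.

First, we prove that the optimal schedule of one flow forgets its boundary conditions. Their influence halves every $L$ slots, where $L=O(m^2D^2/\sigma^2)$ for uniform noise and $L=O(mD^2/\sigma^2)$ for Gaussian noise (Theorem 2). The base costs are arbitrary.

Next, we prove our main result, for the coupled problem (Theorem 1). Allow headroom $\varepsilon n$, and assume that $n\ge M\ln(T/\delta)$ and that every flow has a fallback. Then a window of $M+L\log_2(nT/\delta)$ slots lets an online algorithm pay **at most the offline optimum** with probability $1-\delta$. Here $M=\mathrm{poly}(mD/\sigma\varepsilon)$. There is no multiplicative or additive loss in cost.

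Further, we consider exact capacities. In [1], the edge capacity is what remains after scrubbing outbound traffic, so it is natural to perturb it too. Under uniform noise, with volumes and capacities bounded below, this replaces the headroom. A polylogarithmic window then gives an excess cost of $n^{-\Omega(1)}$ per flow and slot for large $n$ (Theorem 3).

Finally, we give lower bounds. For uniform noise, $m\ge3$, $D\ge32\sigma$ and large $T$, the term $L\log T$ is optimal up to an absolute constant (Theorem 4). With unperturbed capacities, matching the optimum needs a window of $\Omega(\min\{\varepsilon^{-1/2},n^{1/3}\})$ (Theorem 5).

## 2 Related Work

**Predictions and Switching Costs:** A single flow is a metrical task system [2]. Under conditions that relate operating costs to switching costs, a window of length $w$ gives competitive ratio $1+O(1/w)$ [3], [4], [5]. Errors that decay exponentially in $w$ are known for strongly convex costs [6], including on networks [7]. Zhang, Nakahira, and Qu [8] obtain them for non-stationary Markov decision processes under a uniform ergodicity assumption.

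That assumption fails in a switching system, where two policies can stay at different locations forever. We obtain the contraction from noise in the costs, with a sharp rate for uniform noise, and we handle shared capacities.

**Random Costs:** Smoothed analysis is due to Spielman and Teng [9]. Schäfer and Sivadasan [10] applied it to metrical task systems without a prediction window. Gamarnik, Goldberg, and Weber [11] prove correlation decay for decision networks with uniform or Gaussian rewards when the interactions are weak. Loss of memory is known for products of random max-plus matrices [12], [13] and for random Hamilton–Jacobi equations [14].

Our interactions can be arbitrarily strong, and the underlying costs are adversarial. To our knowledge, these works give no polynomial bound on the memory length in this setting.

**Techniques:** Comparing a bounded boundary effect with the fluctuations of a random field is the Imry–Ma idea, made rigorous by Aizenman and Wehr [15]. Dembin, Elboim, and Peled [16] shift the noise to prove that planar geodesics coalesce. Learning dual prices from a sample follows Devanur and Hayes [17]. We also use the weighted norms of Combes and Thomas [18], the polynomial approximation argument of Demko, Moss, and Smith [19], and an estimate modeled on those of Wegner [20] and Minami [21]. We prove the versions that we need.

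## 3 Model and Formulation

### 3.1 System Modeling

**Flows:** There are $T\ge2$ slots. Each flow $j$ is live during an interval of slots, and at most $n$ flows are live in any slot. A live flow has volume $s_{jt}\in[0,1]$. Sums over flows in slot $t$ range over the live ones.

**Locations:** There are $m\ge2$ locations. Those in a set $E$ are *limited*: location $i\in E$ has capacity $C_{ti}\ge0$ in slot $t$. The others are unlimited.

**Costs:** Scrubbing flow $j$ at location $i$ in slot $t$ costs $f_{jt}(i)+g_{jt}(i)$. The base cost $f_{jt}(i)$ lies in $[0,\infty]$, and $g_{jt}(i)$ is noise. Going from $i$ to $i'$ costs $d_j(i,i')\in[0,D]$, and each flow has a given initial location. In every slot, each live flow has a *fallback*, meaning an unlimited location of base cost at most $D$.

**Noise:** The $g_{jt}(i)$ are independent. They are either all uniform on $[-\sigma,\sigma]$ or all $N(0,\sigma^2)$, where $0<\sigma\le D$. All other inputs are fixed before the noise is drawn.

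**Prediction Window:** In slot $t$, the algorithm knows the inputs through slot $t+w-1$. It sees only the sums $f+g$. It also knows $m,n,T,D,\sigma$ and the type of noise.

### 3.2 Problem Formulation

Let $x_{jt}$ be the location of flow $j$ in slot $t$. The problem is

$$
\begin{aligned}
\min\quad&\sum_t\sum_j\big[f_{jt}(x_{jt})+g_{jt}(x_{jt})+d_j(x_{j,t-1},x_{jt})\big]\\
\text{s.t.}\quad&\sum_j s_{jt}\mathbf 1[x_{jt}=i]\le C_{ti},\qquad\forall t,\ \forall i\in E.
\end{aligned}\tag{1}
$$

We write OPT for its optimum on the realized inputs. An algorithm with *headroom* $\varepsilon n$ may use $C_{ti}+\varepsilon n$, while OPT may not.

In [1], the edge is the only limited location, base costs are price times volume, and switching is charged on entering a cloud. We use the knapsack form of the capacity constraint from Section 6 of [1], without its waste penalty.

Define

$$
L=\begin{cases}\lceil 2^{18}m^2D^2/\sigma^2\rceil&\text{for uniform noise,}\\ \lceil 2^{14}mD^2/\sigma^2\rceil&\text{for Gaussian noise.}\end{cases}
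$$

In algorithms and proofs we rescale so that $\sigma=1$ and $D\ge1$.

## 4 Online Algorithms

The algorithms coordinate flows through prices $\lambda=(\lambda_{ti})_{t\le T,\,i\in E}$. Under these prices, flow $j$ pays an extra $\lambda_{ti}s_{jt}$ for using $i$ in slot $t$. Let $x_j(\lambda)$ be its cheapest schedule, ignoring capacities. This schedule is almost surely unique.

**Algorithm 1: Local Rule $x^R_{jt}(\lambda)$**

1. Restrict flow $j$ to its live slots in $[t-R,t+R]$. Start from its initial location if these include its first live slot, and anywhere for free otherwise.
2. Find the cheapest priced schedule by dynamic programming, and return its location in slot $t$.

The other algorithms use the parameters

$$
\begin{gathered}
\varepsilon_0=\varepsilon/6,\quad \kappa=\varepsilon_0^2/(5D),\quad b=2m^2D,\quad \beta=5mbL,\quad \alpha=1/(\beta+\kappa),\\
\theta=\kappa/(64mbL^2),\quad Z=\sqrt{2m/\theta},\quad \Delta=\varepsilon_0/(2\beta),\quad \zeta=\kappa\Delta/(6Z),\\
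K=\lceil 2\ln(1/\zeta)/(\alpha\kappa)\rceil,\quad p=\zeta/(6K),\quad R=\lceil L\log_2(3m^2D/\zeta)\rceil,\\
R'=\lceil L\log_2(6m^2DnT/\delta)\rceil,\qquad c_{ti}=C_{ti}/n+2\varepsilon_0 .
\end{gathered}
$$

All of them except $R'$ and $c$ are bounded, together with their reciprocals, by a polynomial in $mD/\varepsilon$.

**Algorithm 2: Sampled Price Computation**

Set $\lambda^0=0$. For $k=1,\dots,K$:

1. Put each flow not yet sampled into $\mathcal S_k$, independently with probability $p$.
2. Estimate the loads by $\hat\mu^k_{ti}=\frac1{pn}\sum_{j\in\mathcal S_k}s_{jt}\mathbf 1[x^R_{jt}(\lambda^{k-1})=i]$.
3. Set $\lambda^k=[\lambda^{k-1}+\alpha(\hat\mu^k-\kappa\lambda^{k-1}-c)]_+$.

Return $\hat\lambda=\lambda^K$.

**Algorithm 3: Online Control**

1. Obtain $\hat\lambda$ from Algorithm 2, and set $\lambda=[\hat\lambda-\Delta]_+$ coordinatewise.
2. In slot $t$, send each unsampled flow to $x^{R'}_{jt}(\lambda)$ and each sampled flow to $x^{R'}_{jt}(0)$.

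Sampled flows determine the prices but are exempt from them. Every flow thus faces prices that are independent of its own noise.

A flow's sampling decisions are drawn when it is first seen. By induction, the slot-$t$ entries of $\lambda^k$ depend only on inputs through slot $t+kR$. Algorithm 3 therefore runs online with window $KR+R'+1$. Its time per slot is polynomial in $n,m,K,R$ and $R'$.

## 5 Performance Analysis

### 5.1 Overview

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2]$. There is $M=(mD/\sigma\varepsilon)^{O(1)}$ such that the following holds whenever*

$$
n\ge M\ln(T/\delta)\qquad\text{and}\qquad w\ge M+L\log_2(nT/\delta).
$$

*With probability at least $1-\delta$, Algorithm 3 exceeds no capacity by more than $\varepsilon n$, and its total cost is at most OPT.*

Let ALG be the algorithm's cost, and let $U_{ti}$ be the load that unsampled flows put on $i$ in slot $t$. We will prove

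$$
\mathrm{ALG}\ \le\ \mathrm{OPT}+\langle\lambda,C-U\rangle\ \le\ \mathrm{OPT}.\tag{2}
$$

The first inequality holds when every flow follows its exactly optimal priced schedule (Section 5.2). The second holds when every location with a positive price is full (Section 5.3).

### 5.2 Analysis of a Single Flow

Write $\mathrm{sp}(y)=\max y-\min y$. Consider $r$ slots with fixed costs $\varphi_t(i)\in(-\infty,\infty]$, finite for some $i$ in each slot, and switching costs $d(i,i')\in[0,D]$. Given a terminal vector $v\in\mathbb R^m$, define

$$
V_r=v,\qquad V_{t-1}(i)=\min_{i'}\{d(i,i')+\varphi_t(i')+g_t(i')+V_t(i')\}.\tag{3}
$$

Any two locations can move to the same successor, so $\mathrm{sp}(V_t)\le D$ for $t<r$.

**Theorem 2.** *If $V$ and $V'$ solve (3) with the same noise and fixed terminal vectors $v$ and $v'$, then*

$$
\mathbb E\,\mathrm{sp}(V_0-V_0')\le 2^{-\lfloor r/L\rfloor}\,\mathrm{sp}(v-v').
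$$

We first record that the noise can be shifted without changing its law much.

**Lemma 1.** *The law of the vector $g_t$ is $\frac12\pi_0+\frac12\pi_1$ for probability densities $\pi_0,\pi_1$ such that, for all $y\in\mathbb R^m$,*

$$
\int\sqrt{\pi_1(z)\pi_1(z-y)}\,dz\ge1-a\|y\|_\infty^2 .
$$

*Here $a=2m^2$ for uniform noise and $a=m/8$ for Gaussian noise. In both cases $L\ge2^{17}aD^2$.*

*Proof.* See Appendix A. ∎

Break ties in (3) by smallest index. Following the minimizers from location $i$ at time $t$ gives a *chosen path*. For $\xi\in\mathbb R^m$, let $u_t(i)$ be the value of $\xi$ at the last location of this path. Then $u_t$ depends only on $g_{t+1},\dots,g_r$, and $u$ is constant along each chosen path.

**Lemma 2.** *If $r=L$, then $\mathbb E\,\mathrm{sp}(u_0)\le\frac12\mathrm{sp}(\xi)$ for all fixed $v$ and $\xi$.*

*Proof.* We may assume $\max\xi=1$ and $\min\xi=-1$. Call a slot *active* if its noise is drawn from $\pi_1$. Condition on the set of active slots and on the noise in the other slots. Suppose for now that the number $N$ of active slots is at least $L/4$.

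*Shifting the noise.* Let $z$ be the noise array. For $0\le k\le L$, build an array $g^{(k)}$ from the last slot to the first:

$$
g^{(k)}_t=\begin{cases}z_t+\frac{4D}{N}\,u_t(g^{(k)})&\text{if $t>k$ and $t$ is active,}\\ z_t&\text{otherwise.}\end{cases}
$$

This is well defined because $u_t$ depends only on later slots. Note that $g^{(L)}=z$.

Given the later slots, each active slot is shifted by a fixed vector of sup norm at most $4D/N$. Integrate out the slots in increasing order and apply Lemma 1 to each. The Hellinger affinity between the laws of $g^{(k)}$ and $z$ is then at least $1-16aD^2/N$. Their total variation distance is therefore at most

$$
\sqrt{32aD^2/N}\le\sqrt{128aD^2/L}\le1/32.\tag{4}
$$

*Comparing the optima.* For an array $g$, let $i^*$ be the first minimizer of $V_0$, and put

$$
O(g)=V_0(i^*),\qquad y(g)=u_0(i^*),\qquad Y(g)=\max_i\Big\{u_0(i)-\frac{V_0(i)-O(g)}{4D}\Big\}.
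$$

Both $y$ and $Y$ lie in $[-1,1]$. Also $Y\ge\max u_0-1/4$, since $\mathrm{sp}(V_0)\le D$.

The arrays $g^{(k-1)}$ and $g^{(k)}$ are equal if $k$ is inactive. If $k$ is active, they differ only in slot $k$, by $\frac{4D}Nu_k(g^{(k)})$. Evaluating the optimal path of $g^{(k)}$ under $g^{(k-1)}$ gives

$$
O(g^{(k-1)})\le O(g^{(k)})+\tfrac{4D}N\,y(g^{(k)}).
$$

Conversely, replacing $g^{(0)}$ by $z$ changes the cost of the chosen path of $g^{(0)}$ from $i$ by exactly $-4D\,u_0(i)$, with $u_0$ computed for $g^{(0)}$. Taking the best $i$ gives

$$
O(z)\le O(g^{(0)})-4D\,Y(g^{(0)}).
$$

When we add these inequalities, the optimal values cancel:

$$
Y(g^{(0)})\le\frac1N\sum_{k\text{ active}}y(g^{(k)}).
$$

*Taking expectations.* By (4), replacing any $g^{(k)}$ by $z$ changes the expectation of $y$ or $Y$ by at most $1/16$. Hence $\mathbb EY(z)\le\mathbb Ey(z)+1/8$, and so

$$
\mathbb E\max u_0\le\mathbb Ey(z)+3/8.
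$$

The same argument for $-\xi$ gives $\mathbb E\max(-u_0)\le-\mathbb Ey(z)+3/8$. Thus $\mathbb E\,\mathrm{sp}(u_0)\le3/4$ under our conditioning.

Finally, $\Pr[N<L/4]\le e^{-L/8}\le1/8$, and $\mathrm{sp}(u_0)\le2$ always. Unconditionally, $\mathbb E\,\mathrm{sp}(u_0)\le1$. ∎

*Proof of Theorem 2.* Put $\xi=v-v'$ and use the terminal vector $v'+\vartheta\xi$, for $\vartheta\in[0,1]$. Each entry of the resulting $V_0$ is a minimum of finitely many affine functions of $\vartheta$. Its slope is the corresponding entry of $u_0^\vartheta$ for all but finitely many $\vartheta$. So $V_0-V_0'=\int_0^1u_0^\vartheta\,d\vartheta$.

Fix $\vartheta$, and cut off $\lfloor r/L\rfloor$ blocks of $L$ slots, starting from the end. The vectors $V$ and $u$ at the end of a block depend only on later noise. Conditionally on that noise, Lemma 2 halves the expected span of $u$ across the block. The leftover slots cannot increase the span, because every entry of $u_{t-1}$ is an entry of $u_t$. Integrating over $\vartheta$ finishes the proof. ∎

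**Lemma 3.** *Fix $\lambda$, a flow $j$, a live slot $t$, and an integer $r\ge0$. Conditionally on any values of the noise outside $[t-r,t+r]$,*

$$
\Pr[x^r_{jt}(\lambda)\ne x_{jt}(\lambda)]\le q(r):=m^2D\,2^{-r/L}.
$$

*Proof.* The location $x_{jt}(\lambda)$ minimizes the sum of three vectors: the cheapest cost of arriving at a location in slot $t$, the priced cost in slot $t$, and the cheapest cost of continuing. The third vector satisfies (3), and the first satisfies (3) with time reversed. Neither depends on $g_{jt}$.

Algorithm 1 changes each of these recursions only by replacing a vector of span at most $D$ with zero, $r$ steps away. By Theorem 2, the total error vector $e$ satisfies $\mathbb E\,\mathrm{sp}(e)\le4D\,2^{-r/L}$.

For $i\ne i'$, the variable $g_{jt}(i)-g_{jt}(i')$ is independent of $e$ and has density at most $1/2$. Given $e$, the error reverses the order of $i$ and $i'$ with probability at most $\mathrm{sp}(e)/2$. Sum over at most $m^2/2$ pairs. ∎

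In particular, when no location is limited, Algorithm 1 alone finds the offline optimum with probability at least $1-nTq(w-1)$. This needs no lower bound on $n$.

### 5.3 Analysis of the Prices

Let $\Phi(\lambda)$ be $1/n$ times the expected total priced cost of the schedules $x_j(\lambda)$. It is concave, and its gradient is the mean load

$$
\mu_{ti}(\lambda)=\frac1n\sum_js_{jt}\Pr[x_{jt}(\lambda)=i]\in[0,1].
$$

**Lemma 4.** *The function $\Phi$ is twice continuously differentiable. The matrix $H=-\nabla^2\Phi$ is positive semidefinite and satisfies*

$$
|H_{ti,t'i'}|\le b\,e^{-|t-t'|/(2L)}.
$$

*Its absolute row sums are therefore at most $mb(1+4L)\le\beta$.*

*Proof.* Fix a flow $j$ that is live in slots $t$ and $t'$, and put $\gamma(z)=\Pr[x_{jt}(\lambda)=i\mid g_{jt'}(i')=z]$. Two different schedules differ in at least two noise variables, so the optimum remains almost surely unique under this conditioning. Hence $\gamma$ is continuous in $(z,\lambda)$.

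Raising $\lambda_{t'i'}$ by $y$ has the same effect on $j$ as raising $g_{jt'}(i')$ by $s_{jt'}y$. Therefore

$$
\frac{\partial}{\partial\lambda_{t'i'}}\Pr[x_{jt}(\lambda)=i]=-s_{jt'}\int\gamma\,d\pi',
$$

where $\pi'$ is the distributional derivative of the one-dimensional noise density. This signed measure has total mass zero and total variation at most one. The partial derivative is thus continuous and at most one in absolute value.

If $t'\ne t$, take $r=|t-t'|-1$. By Lemma 3, $\gamma(z)$ is within $q(r)$ of $\Pr[x^r_{jt}(\lambda)=i]$, which does not depend on $z$. The derivative is then at most $q(r)\le b\,e^{-|t-t'|/(2L)}$ in absolute value. Sum over the at most $n$ flows live in slot $t$. Positive semidefiniteness follows from concavity. ∎

Let $\lambda^*$ be the unique minimizer over $\lambda\ge0$ of

$$
\Psi(\lambda)=-\Phi(\lambda)+\tfrac\kappa2\|\lambda\|_2^2+\langle c,\lambda\rangle .
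$$

**Lemma 5.** *We have $\kappa\lambda^*_{ti}\le\varepsilon_0$ and $\mu_{ti}(\lambda^*)\le c_{ti}+\varepsilon_0$. If $\lambda^*_{ti}>0$, then $\mu_{ti}(\lambda^*)\ge c_{ti}$.*

*Proof.* The optimality conditions give $\mu(\lambda^*)\le c+\kappa\lambda^*$, with equality wherever $\lambda^*>0$. It remains to bound $\kappa\lambda^*$.

Suppose $x_{jt}(\lambda)=i\in E$. Moving $j$ to its fallback $i_0$ for that one slot cannot lower its priced cost, so

$$
\lambda_{ti}s_{jt}\le3D+|g_{jt}(i)-g_{jt}(i_0)|.\tag{5}
$$

Taking expectations gives $\lambda_{ti}\mu_{ti}(\lambda)\le3D+2\le5D$. Where $\lambda^*_{ti}>0$, we have $\kappa\lambda^*_{ti}\le\mu_{ti}(\lambda^*)$. Hence $\kappa\lambda^*_{ti}\le\sqrt{5D\kappa}=\varepsilon_0$. ∎

**Lemma 6.** *If $\|\hat\mu^k-\mu(\lambda^{k-1})\|_\infty\le\zeta$ for every $k\le K$, then $\|\hat\lambda-\lambda^*\|_\infty\le\Delta/2$.*

*Proof.* See Appendix B. The exact update is a contraction in an exponentially weighted norm around each slot, so the error does not grow with $T$. ∎

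### 5.4 Proof of Theorem 1

**Sampling errors.** Let $N_t$ be the number of sampled flows live in slot $t$. Its mean is at most $Kpn=\zeta n/6$. By Hoeffding's inequality, $N_t\le\zeta n/3$ except with probability $e^{-\zeta^2n/18}$.

Condition on $\mathcal S_1,\dots,\mathcal S_{k-1}$ and on the noise of those flows. This fixes $\lambda^{k-1}$ and leaves the other flows' noise independent. By Lemma 3, the conditional mean of $\hat\mu^k_{ti}$ is within $q(R)+N_t/n$ of $\mu_{ti}(\lambda^{k-1})$, and $q(R)\le\zeta/3$. The estimate is a sum of at most $n$ independent terms in $[0,1/(pn)]$. It is within $\zeta/3$ of its mean except with probability $2e^{-2p^2\zeta^2n/9}$.

Next, condition on all the samples and their noise, which fixes $\lambda$. Define $U_{ti}$ from the schedules $x_j(\lambda)$ of the unsampled flows. In the same way, $U_{ti}/n$ is within $N_t/n+\zeta/3$ of $\mu_{ti}(\lambda)$, except with probability $2e^{-2\zeta^2n/9}$.

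For a large enough polynomial $M$, all these bounds hold together with probability at least $1-\delta/3$. Lemma 6 then gives

$$
\|\hat\lambda-\lambda^*\|_\infty\le\Delta.\tag{6}
$$

**Exact schedules.** Apply Lemma 3 to all flows at zero prices, and conditionally to the unsampled flows at prices $\lambda$. Except with probability $2nTq(R')\le\delta/3$, every sampled flow follows $x_j(0)$ and every other flow follows $x_j(\lambda)$. Assume from now on that all these events hold.

**Capacities.** By (6), $\lambda^*-2\Delta\le\lambda\le\lambda^*$. Lemma 4 gives $\|\mu(\lambda)-\mu(\lambda^*)\|_\infty\le2\beta\Delta=\varepsilon_0$. Thus $U_{ti}/n$ is within $2\varepsilon_0$ of $\mu_{ti}(\lambda^*)$. By Lemma 5,

$$
U_{ti}\le C_{ti}+5\varepsilon_0n,\qquad\text{and}\qquad U_{ti}\ge C_{ti}\ \text{ whenever }\lambda_{ti}>0.\tag{7}
$$

The sampled flows add at most $N_t\le\varepsilon_0n$, so the total load is at most $C_{ti}+\varepsilon n$.

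**Cost.** Compare each flow with its schedule in an optimal solution of (1). A sampled flow pays no more than that schedule. An unsampled flow pays no more once prices are included. The optimal solution respects the capacities, so summing over flows gives

$$
\mathrm{ALG}+\langle\lambda,U\rangle\le\mathrm{OPT}+\langle\lambda,C\rangle .
$$

By (7), $\langle\lambda,C-U\rangle\le0$, which proves (2). Finally, $KR+R'+1\le M+L\log_2(nT/\delta)$ for a large enough polynomial $M$. ∎

## 6 Removing the Headroom

### 6.1 System Model

In this section the cost noise is uniform, and every live flow has volume at least $s_0>0$. The capacities are

$$
C_{ti}=\bar C_{ti}+n\,h_{ti}.
$$

The $h_{ti}$ are uniform on $[0,\tau]$, independent of each other and of the cost noise, with $0<\tau\le1$. The adversary chooses $\bar C_{ti}\ge\tau n$. The algorithm knows $s_0$ and $\tau$, and it sees $C_{ti}$ within its window.

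### 6.2 Algorithm Design

**Algorithm 4: Online Control with Exact Capacities**

1. Choose $\varepsilon\le\tau$, and use the capacities $C_{ti}-\varepsilon n$ to define $c$.
2. For each slot $t_0$, run Algorithm 2 with all prices outside $[t_0-W,t_0+W]$ held at zero. Use the same samples in all runs. Take the slot-$t_0$ entries of $\hat\lambda$ from this run.
3. Continue as in Algorithm 3.

The radius $W$ is chosen in Lemma 7. The window is now $W+R+R'+1$, and it no longer grows with the number $K$ of rounds.

### 6.3 Theoretical Analysis

**Theorem 3.** *Consider the model of Section 6.1. Let $\varepsilon,\delta\in(0,1/2]$ with $\varepsilon\le\tau$, and let $n\ge M\ln(T/\delta)$ for a suitable $M=(mD/\sigma\varepsilon)^{O(1)}$. Algorithm 4 uses a window of length*

$$
\Big(\frac{mD}{\sigma s_0\tau}\Big)^{O(1)}\log^5(nT/\delta).
$$

*With probability at least $1-\delta$, it respects every capacity and pays at most $\mathrm{OPT}+10mD\varepsilon nT/s_0$.*

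When $n$ exceeds a fixed polynomial in $mD/\sigma$, $1/\tau$ and $\ln(T/\delta)$, we may take $\varepsilon$ to be a fixed negative power of $n$. The excess cost divided by $nT$ is then $n^{-\Omega(1)}mD/s_0$.

Let $\lambda^{[t_0]}$ minimize $\Psi$ over the nonnegative prices that vanish outside $[t_0-W,t_0+W]$.

**Lemma 7.** *There is $W=(mD/s_0\tau)^{O(1)}\log^5(nT/\delta)$ such that, with probability at least $1-\delta/3$ over $h$,*

$$
|\lambda^{[t_0]}_{t_0i}-\lambda^*_{t_0i}|\le\Delta/2\qquad\text{for all }t_0\text{ and }i\in E.
$$

*Proof.* See Appendix C. ∎

*Proof of Theorem 3.* Condition on $h$. The bound $\kappa\lambda\le\varepsilon_0$ of Lemma 5 holds for $\lambda^{[t_0]}$ by the same proof. Lemma 6 holds for the run at $t_0$ with $\lambda^{[t_0]}$ in place of $\lambda^*$, since holding coordinates at zero preserves the contraction. The sampling bounds need one more factor $T$ in their union bound, which $M$ absorbs.

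Together with Lemma 7, this gives (6). The rest of Section 5.4 applies to the reduced capacities. Hence the algorithm respects $C$, and it pays at most the optimum for $C-\varepsilon n$.

To bound that optimum, start from an optimal solution for $C$. In each slot, move at most $\lceil\varepsilon n/s_0\rceil\le2\varepsilon n/s_0$ flows from each limited location to their fallbacks. This meets the reduced capacities, and each move costs at most $3D+2\le5D$.

Finally, we may take $M\ge1/\zeta$, so $R$ and $R'$ are $O(L\log(nT/\delta))$. ∎

## 7 Lower Bounds

Both bounds apply to randomized algorithms with unlimited computation.

**Theorem 4.** *Let $m\ge3$ and $D\ge32\sigma$. Put $\ell=\lfloor m^2D^2/(4096\sigma^2)\rfloor$ for uniform noise and $\ell=\lfloor D^2/(256\sigma^2)\rfloor$ for Gaussian noise. For every online algorithm with window $w$, there is an instance with one flow and no limited location on which*

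$$
\Pr[\mathrm{ALG}\le\mathrm{OPT}]\le\Big(1-\tfrac12\,4^{-\lceil w/\ell\rceil}\Big)^{\lfloor T/(w+2)\rfloor}.
$$

*Without noise, there is such an instance with $\mathbb E[\mathrm{ALG}]-\mathrm{OPT}\ge\frac D2\lfloor T/(w+2)\rfloor$.*

*Proof.* See Appendix D. ∎

If $w\le\frac\ell4\log_2(T/\ell)$, this probability tends to zero as $T/\ell\to\infty$. Headroom cannot help, because no location is limited. Now fix $m,D,\sigma,\varepsilon,\delta$ as above, and let $M\ln(T/\delta)\le n\le T^{O(1)}$. For uniform noise and large $T$, the shortest window that achieves the guarantee of Theorem 1 is therefore

$$
\Theta\big(m^2(D/\sigma)^2\log T\big).
$$

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. For every online algorithm with window $w\le c_0n^{1/3}$, there is an instance with one edge, one cloud, unit volumes, uniform cost noise, $D=16\sigma$, unperturbed capacities and $T\le w+2$, on which the algorithm fails with probability at least $1/3$. Failure means exceeding a capacity by more than $c_0n/w^2$, or paying more than $\mathrm{OPT}+c_0\sigma n/w$.*

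*Proof.* See Appendix E. ∎

Thus the guarantee of Theorem 1, with $\delta<1/3$, needs $w=\Omega(\min\{\varepsilon^{-1/2},n^{1/3}\})$. With exact capacities, the excess on this instance is $\Omega(\sigma/w^2)$ per flow and slot. So Theorem 3 is false without capacity noise.

## 8 Discussion of the Assumptions

**What may the attacker do?** The attacker may choose all volumes, lifetimes and base costs with full knowledge of the algorithm. The theorems do not cover an attacker who reacts to the realized noise.

**What must be random?** Theorems 1 and 3 need independent noise for each flow, location and live slot. This is stronger than the shared price fluctuations in the experiments of [1]. Lemma 3 needs no independence between flows.

**Are the bounds practical?** The constants and the polynomial $M$ are large and have not been optimized. We report no experiments.

## 9 Concluding Remarks

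Under independent cost noise and with small headroom, exact predictions of logarithmically many slots let an online scheduler of many flows match the offline optimum. For uniform noise, we determined the coefficient of the logarithm up to a constant. We also showed when noise in the capacities can replace the headroom. The optimal dependence on $m$ for Gaussian noise, the optimal exponent of $1/\varepsilon$, and the effect of inaccurate predictions remain open.

## Appendix A: Proof of Lemma 1

For Gaussian noise, let $\pi_0=\pi_1$ be the law of $g_t$. The integral equals $e^{-\|y\|_2^2/8}\ge1-m\|y\|_\infty^2/8$.

For uniform noise, put $\psi(x)=\min\{1,2m(1-|x|)_+\}$. Then $\|\psi\|_2^2\ge2(1-\frac1{2m})\ge1$ and $\|\psi'\|_2^2=4m$. Let $\pi_1$ be the product of $m$ copies of the density $\psi^2/\|\psi\|_2^2$. Its ratio to the uniform density on the cube is at most $(1-\frac1{2m})^{-m}\le2$. Hence twice the uniform density minus $\pi_1$ is a density $\pi_0$.

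In coordinate $i$, the affinity under the shift $y_i$ is

$$
1-\frac{\|\psi-\psi(\cdot-y_i)\|_2^2}{2\|\psi\|_2^2}\ge1-2my_i^2 .
$$

The product over all coordinates is at least $1-2m^2\|y\|_\infty^2$. ∎

## Appendix B: Proof of Lemma 6

The map $\mathcal F(\lambda)=[\lambda+\alpha(\mu(\lambda)-\kappa\lambda-c)]_+$ fixes $\lambda^*$. The expression inside the brackets has Jacobian $I-\alpha(H+\kappa I)$. By Lemma 4, its Euclidean operator norm is at most $1-\alpha\kappa$.

Fix a slot $t_0$. Let $\Omega$ be diagonal with entries $e^{-\theta|t-t_0|}$, and put $\|y\|_\Omega=\|\Omega y\|_2$. Since $\theta\le1/(4L)$, an entry of $\Omega H\Omega^{-1}-H$ between slots at distance $k$ has absolute value at most

$$
b\,e^{-k/(2L)}(e^{\theta k}-1)\le b\theta k\,e^{-k/(4L)}.
$$

We have $\sum_{k\ge1}ke^{-k/(4L)}\le16L^2$. The absolute row and column sums of this matrix are therefore at most $32mb\theta L^2=\kappa/2$, and so is its operator norm. Taking positive parts is coordinatewise nonexpansive. Thus $\mathcal F$ contracts $\|\cdot\|_\Omega$ by the factor $1-\alpha\kappa/2$.

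The all-ones vector has $\Omega$-norm at most $\sqrt{m(1+1/\theta)}\le Z$. Hence

$$
\|\lambda^k-\lambda^*\|_\Omega\le(1-\alpha\kappa/2)\|\lambda^{k-1}-\lambda^*\|_\Omega+\alpha\zeta Z.
$$

By Lemma 5, the initial distance is at most $Z/\kappa$. Since $(1-\alpha\kappa/2)^K\le\zeta$, the final distance is at most $3Z\zeta/\kappa=\Delta/2$. The weight at $t_0$ is one, and $t_0$ was arbitrary. ∎

## Appendix C: Proof of Lemma 7

**Reduction to a derivative.** Write $\lambda(c)$ for the nonnegative minimizer of $\Psi$ as a function of $c$. By strong convexity it is $(1/\kappa)$-Lipschitz, and hence differentiable almost everywhere. At such a point, let $F$ be the set of its positive coordinates, and let $A$ be the restriction of $H+\kappa I$ to $F$.

Coordinates outside $F$ are at their minimum value, so they have zero gradient. Differentiating the optimality equations on $F$ shows that the Jacobian of $\lambda(\cdot)$ is $-G$, where $G$ is $A^{-1}$ padded with zeros.

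For $c\ge0$, a positive price forces a positive mean load. By (5), all prices are then at most $\Lambda=5D/s_0$.

Fix $t_0$, and let $o$ be the indicator vector of the coordinates outside $[t_0-W,t_0+W]$. Since $\mu\le1$, the vector $\lambda(c+o)$ vanishes on those coordinates, so it equals $\lambda^{[t_0]}$. For each $\vartheta$, the random vector $c+\vartheta o$ has a density. By Fubini's theorem, almost surely

$$
\lambda^*-\lambda^{[t_0]}=\int_0^1\psi^\vartheta\,d\vartheta,\qquad\text{where }\psi^\vartheta=Go\text{ at }c+\vartheta o .
$$

Always $\|\psi^\vartheta\|_2\le B:=\sqrt{mT}/\kappa$. Put $\gamma=\delta\Delta/(12TB)$. We will show, for each fixed $\vartheta$, that

$$
\Pr\big[\max_i|\psi^\vartheta_{t_0i}|>\gamma B\big]\le\gamma.\tag{8}
$$

This bounds the expected error at $t_0$ by $2\gamma B$. Markov's inequality and a union bound over $t_0$ then prove the lemma.

**Parameters.** Set

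$$
\begin{gathered}
\nu=\frac{\gamma\kappa^2}{21\beta},\qquad \rho=\lceil2L\ln(\beta/\nu)\rceil,\qquad k=\Big\lceil\frac{40m\Lambda\beta\rho}{\tau}\ln^2\frac2\nu\Big\rceil,\\
\ell=(2k+2)\rho,\qquad \eta=\frac{\tau}{10m\ell\Lambda},\qquad J=\lceil5\ln(2/\gamma)\rceil,\qquad W=2J\ell .
\end{gathered}
$$

We may take $M\ge\max\{1/\kappa,1/\Delta\}$. All the logarithms are then $O(\log(nT/\delta))$, so $W$ has the stated size.

Obtain $\tilde A$ from $A$ by deleting the entries between slots more than $\rho$ apart. By Lemma 4, $A-\tilde A$ has absolute row sums at most $\beta e^{-\rho/(2L)}\le\nu$. Also $\|\tilde A\|\le2\beta$.

On each side of $t_0$, within distance $W$, choose $J$ intervals of $\ell$ slots separated by gaps of $\ell$ slots. Slots outside $[1,T]$ simply have no coordinates. Call an interval $S$ *good* if $A_{SS}\succeq\eta I$, where the subscript selects the coordinates of $F$ in those slots.

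**Each side is likely to have a good interval.** If $\eta\le\kappa$, all intervals are good. Otherwise $\nu\le\eta$. Let $\mathcal I$ contain all coordinates in the $W$ slots on one side of $t_0$, and fix $h$ outside $\mathcal I$.

The map $h_{\mathcal I}\mapsto h_{\mathcal I}-\eta\lambda_{\mathcal I}$ is Lipschitz. It is injective because $-\lambda(\cdot)$ is monotone. It sends $[0,\tau]^{\mathcal I}$ into $[-\eta\Lambda,\tau]^{\mathcal I}$, and its Jacobian is $I+\eta G_{\mathcal{II}}$. The area formula gives

$$
\mathbb E\det(I+\eta G_{\mathcal{II}})\le(1+\eta\Lambda/\tau)^{mW}\le e^{J/5}.
$$

Suppose that none of the $J$ intervals is good. Each supports a unit vector $y$ with $\langle y,Ay\rangle<\eta$, and these vectors interact only through $A-\tilde A$. On their $J$-dimensional span we therefore have $\langle y,Ay\rangle\le2\eta\|y\|_2^2$.

By Cauchy–Schwarz, $\|y\|_2^4\le\langle y,Ay\rangle\langle y,Gy\rangle$. So $G_{\mathcal{II}}$ has $J$ eigenvalues of at least $1/(2\eta)$, and the determinant is at least $(3/2)^J$. This has probability at most $(2/3)^Je^{J/5}\le e^{-J/5}\le\gamma/2$.

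**A good interval blocks the influence.** Write $\psi=\psi^\vartheta$, and let $S$ be good. Since $A\psi=o$ on $F$, we have $(A\psi)_S=0$. Thus

$$
\tilde A_{SS}\psi_S=e_1+e_2,
$$

where $e_1$ is supported on the first and last $\rho$ slots of $S$, and $\|e_2\|_2\le\nu B$. The spectrum of $\tilde A_{SS}$ lies in $[\max\{\eta,\kappa\}/2,\,2\beta]$.

The rescaled Chebyshev polynomial $P$ of degree $k$ with $P(0)=1$ satisfies $|P|\le2e^{-k\sqrt{\eta/\beta}}$ on $[\eta/2,2\beta]$. This is at most $\nu$, by the choice of $k$ and because $\ell\le4k\rho$. Write $1-P(x)=xQ(x)$, so that $\|Q(\tilde A_{SS})\|\le4/\kappa$. Then

$$
\psi_S=P(\tilde A_{SS})\psi_S+Q(\tilde A_{SS})(e_1+e_2).
$$

Since $Q$ has degree $k-1$, the term from $e_1$ vanishes on the middle $2\rho$ slots of $S$. The norm of $\psi$ on these slots is therefore at most $\nu B+4\nu B/\kappa\le5\nu B/\kappa$.

With probability at least $1-\gamma$, both sides have a good interval. Let $X$ be the set of slots between their centers. Again $(A\psi)_X=0$, and $\tilde A$ connects $X$ to its complement only within the two middle parts. Hence

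$$
\kappa\|\psi_X\|_2\le\|A_{XX}\psi_X\|_2\le2\beta\cdot\frac{10\nu B}\kappa+\nu B\le\frac{21\beta\nu B}{\kappa}.
$$

So $\|\psi_X\|_2\le\gamma B$. As $t_0\in X$, this proves (8). ∎

## Appendix D: Proof of Theorem 4

Use a hub and two groups of $k$ locations each. Take $k=\lfloor(m-1)/2\rfloor$ for uniform noise and $k=1$ for Gaussian noise. Staying in place or moving within a group is free, and every other move costs $D$. Open locations have base cost zero, and all others have infinite cost.

Divide time into episodes of $w+2$ slots. In the first slot of an episode only the hub is open. Both groups are open in the next $w$ slots. In the last slot only one group is open, chosen by a fair coin. Only the hub is open in leftover slots. When the algorithm enters a group, it cannot yet see the coin, so it enters the wrong group with probability $1/2$.

In a middle slot, let $X_t$ be the least noise in the first group minus the least noise in the second. These variables are independent and symmetric. Their variance is at most $8\sigma^2/(k+1)^2\le32\sigma^2/m^2$ for uniform noise, and it is $2\sigma^2$ for Gaussian noise. In both cases $\ell\,\mathrm{Var}(X_t)\le D^2/128$.

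Split the middle slots into $\lceil w/\ell\rceil$ blocks of at most $\ell$ slots. By Kolmogorov's inequality, the partial sums of a block stay within $D/8$ of zero with probability at least $1/2$. By symmetry, with probability at least $1/4$ they do so and the block's total has sign weakly opposite to the total of the earlier blocks. If this happens in every block, all partial sums of the episode stay within $D/4$. That event has probability at least $4^{-\lceil w/\ell\rceil}$.

On this event, compare the algorithm with the schedule that always uses the cheapest member of the correct group. Each visit to the wrong group saves at most $D/2$, and it ends with a switch that costs $D$. Entering the wrong group thus makes the algorithm suboptimal.

Given the earlier episodes, each episode produces such an error with probability at least $\frac12\,4^{-\lceil w/\ell\rceil}$. Multiplying over episodes and averaging over the coins gives a fixed instance with the stated bound. Without noise, every wrong entry costs an extra $D$, which gives the second claim. ∎

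## Appendix E: Proof of Theorem 5

**Instance.** Let $N=\lfloor n/4\rfloor$, and let $T\in\{w+1,w+2\}$ be odd. For $0\le r\le T$, generation $r$ has $2N$ flows that are live in the slots $\{r,r+1\}\cap[1,T]$. The edge has capacity $2N$, and all flows start there.

The base cost is $4$ at the edge and $0$ in the cloud. Entering the cloud costs $8$ for generation $0$, costs $16$ for generations $1,\dots,T-1$, and costs $8\pm2$ for generation $T$. The sign is a fair coin that is not visible in slot 1. All other moves are free.

A flow that uses both locations would be cheaper in the cloud throughout, and moving it there lowers the edge load. We may therefore assume that every flow uses one location. Its *gain* from choosing the edge is $\Gamma_r$ plus noise, where

$$
\Gamma_0=4,\qquad\Gamma_1=\dots=\Gamma_{T-1}=8,\qquad\Gamma_T=4\pm2 .
$$

This noise is a sum of two or four independent uniforms on $[-1,1]$. It is symmetric, with density at least $1/8$ on $[-1,1]$.

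Put $\eta=1/(T+1)$ and $u=\lceil N\eta/16\rceil$. For small $c_0$ we have $u\le N\eta/8$. By Hoeffding's inequality, the gains ranked $N-u+1,\dots,N+u$ in every generation $r$ are within $\eta$ of $\Gamma_r$, except with probability

$$
2(T+1)e^{-N\eta^2/64}\le1/6 .
$$

Assume that this event holds. Let $\Sigma$ be the total gain of the best $N$ flows of every generation.

**The optimum.** For the plus sign, put the best $N+u$ flows of each odd generation and the best $N-u$ of each even generation at the edge. For the minus sign, do the reverse. This is feasible, and it gains at least $\Sigma+u(2-(T+1)\eta)=\Sigma+u$.

**The algorithm.** Suppose it puts $k_r$ flows of generation $r$ at the edge. The number $k_0$ is fixed in slot 1, so it is independent of the sign. With probability at least $1/2$, either the sign is plus and $k_0\ge N$, or it is minus and $k_0\le N$. Assume this as well.

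Let $y_r$ be the $N$-th largest gain in generation $r$. The algorithm gains at most $\Sigma+\sum_ry_r(k_r-N)$. Define $\lambda_T=y_T$ and $\lambda_t=y_t-\lambda_{t+1}$ for $1\le t<T$. Each $\lambda_t$ is within $1$ of either $2$ or $6$. Since $T$ is odd, $y_0-\lambda_1$ is within $1$ of $\mp2$. Moreover,

$$
\sum_{r=0}^Ty_r(k_r-N)=(y_0-\lambda_1)(k_0-N)+\sum_{t=1}^T\lambda_t(k_{t-1}+k_t-2N).
$$

The first term on the right is nonpositive. If no capacity is exceeded by more than $u/(14T)$, the second is at most $u/2$. The algorithm then pays at least $\mathrm{OPT}+u/2$.

We have $u=\Omega(n/w)$, and the two assumed events hold together with probability at least $1/3$. Averaging over the sign gives a fixed instance. ∎
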